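\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{fullpage}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\G}{\mathcal{G}_{N}^{T}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\vp}{v_{\sf PR}}
\newcommand{\vc}{v_{\sf CO}}
\newcommand{\LPR}{L_{\sf PR}}
\newcommand{\LPRS}{L_{\sf PR,SYM}}

\allowdisplaybreaks

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\begin{document}

\title{Spontaneous Common Randomness in Repeated Team against Team Games, its Price, and Role of Eavesdropping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider repeated mean-field games between two teams of $N$ decision makers, with continuous costs and no state variable. Decision makers randomize independently and receive private noisy signals whose laws depend smoothly on the two mean fields. A team that observes its own mean field in this way can manufacture common randomness by amplifying its sampling fluctuations, and we determine the cost of doing so to leading order. In a zero-sum game with horizon $T$, the least average cost that a team can guarantee when it is not overheard is
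\[
\min\{\vp,\ \vc+\kappa\log N/T\}+o(1),
\]
uniformly in $T$. Here $\vp>\vc$ are the one-shot values without and with common randomness. The constant $\kappa$ is given by a variational problem for one decision maker, which has a single-letter solution for Gaussian signals. If optimal play is carried by finitely many mean fields that the opponent's signals distinguish, a fixed gap above $\vc$ remains at every horizon. For scalar actions, a precise Gaussian signal of the team's own mean, and $T\gg\log N$, a chaotic policy makes this gap small. Finally, we show that privately randomized approximate Nash equilibria exist for all continuous costs if and only if each team hears itself, neither hears the other, and $T/\log N\to\infty$. In that case they can be taken symmetric.
\end{abstract}

\section{Introduction.}

A team is a group of decision makers (DMs) who share a cost but not their information. When two teams compete, each may need to act in a way that is coordinated and yet unpredictable. Independent randomization does not provide this, and an equilibrium may then fail to exist \cite{AB,vSK}. Existence is restored when each team has a random variable that all of its members, and none of its opponents, observe \cite{HY}. Such a variable has to be supplied from outside, which is a strong requirement for a large decentralized system.

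Sanjari, Saldi and Y\"uksel \cite{SSY} asked whether size removes this requirement. They studied mean-field games among teams whose DMs have only private noisy observations, and proved that finite teams have exchangeable Nash equilibria (NE) with common randomness. They also asserted that large teams have approximate NE that are symmetric and independently randomized. At a fixed horizon this assertion fails in general (Example \ref{ex:evasion}). A related nonexistence example, with publicly observed mean fields, is due to Guan, Afshari and Tsiotras \cite{GAT}. Other models of games among large teams make the mean fields public \cite{SKM} or include team-level noise among the primitives \cite{LL}.

This paper determines when the conclusion of \cite{SSY} does hold, for repeated games with their type of information structure. The mechanism is invisible in the usual mean-field limit. The empirical measure of $N$ independent actions fluctuates at scale $N^{-1/2}$. The fluctuation is the same for all DMs, although none of them can detect it. If the team makes its own mean-field dynamics unstable, the fluctuation grows until every DM can read it, and it then serves as common randomness. We find the least cost of this process over all decentralized policies.

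Several ingredients have precedents. Correlation through the history of play is studied in \cite{Lehrer,GT}, and entropy bounds on unpredictability in \cite{NO,GT}, for a fixed number of players. Escape from an unstable point in logarithmic time is classical \cite{Kifer}. Yardim, Goldman and He \cite{YGH} use it to build a mean-field game whose approximation breaks down after order $\log N$ steps, and amplification of a small bias underlies logarithmic-time protocols for noisy consensus \cite{FHK,CGN}. These are the closest results we know. They concern particular dynamics or agreement on an opinion, and they give orders of magnitude. We need a converse with the exact constant, valid for non-identical policies with unlimited memory, together with a policy that produces an arbitrary common law at the same cost. Our constant has the form of a capacity per unit cost \cite{Verdu}, and our Gaussian recursion resembles that of \cite{SK}. The view of chaos as a pump that carries information from small to large scales is from \cite{Shaw}.

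\subsection{Contributions.}

All results concern the repeated game of Section \ref{sec:form}, with the smooth signals of Assumption \ref{as:reg}.

\begin{enumerate}
\item In Theorem \ref{th:cut}, we prove a sharp threshold for a single team. Under every policy, its mean field is asymptotically deterministic until it has spent $(\kappa-\epsilon)\log N$. With $(\kappa+\epsilon)\log N$, a symmetric policy gives the mean field any prescribed limit law. In Theorem \ref{th:gauss}, we compute $\kappa$ for Gaussian signals.

\item In Theorem \ref{th:value}, we find the limiting min-max value of a zero-sum game for a team that is not overheard, uniformly over all horizons.

\item In Theorem \ref{th:leak}, we show that eavesdropping causes a loss per period that no horizon removes, when optimal play is carried by finitely many mean fields that the opponent's signals distinguish. In Theorem \ref{th:chaos}, we show that the loss is small for a team with scalar actions and a precise Gaussian signal of its own mean, once $T\gg\log N$.

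\item In Theorem \ref{th:class}, we characterize the signals and horizons for which common randomness is unnecessary for all continuous, possibly general-sum, costs.
\end{enumerate}

\section{Problem formulation.}\label{sec:form}

\subsection{The repeated game $\G$.}

Teams $i=1,2$ have $N$ DMs each. The action space $\mathbb{U}^i$ is compact metric and has at least two points. Let $\PP^i$ be the set of probability measures on $\mathbb{U}^i$. We metrize weak convergence by
\[
\dd(\mu,\mu')=\sum_{j\ge1}2^{-j}|\mu(f_j)-\mu'(f_j)|,
\]
where $(f_j)$ is dense in the unit ball of $C(\mathbb{U}^i)$.

In period $t=1,\dots,T$, DM $k$ of team $i$ chooses $u^i_{k,t}\in\mathbb{U}^i$. The empirical measures of the two teams' actions, or mean fields, are $\mu_t\in\PP^1$ and $\nu_t\in\PP^2$. Fix continuous maps $\phi^j:\mathbb{U}^j\to\mathbb{R}^{d_j}$, let $\mathbb{M}^j$ be the convex hull of $\phi^j(\mathbb{U}^j)$, and put $m^1_t=\mu_t(\phi^1)$ and $m^2_t=\nu_t(\phi^2)$. After period $t$, DM $k$ of team $i$ privately observes
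\[
y^{ij}_{k,t}\sim W^{ij}(\cdot\,|\,m^j_t),\qquad j=1,2.
\]
The signals take values in standard Borel spaces and are all conditionally independent given the past.

\begin{assumption}\label{as:reg}
Each kernel $W=W^{ij}$ is defined on an open neighborhood of $\mathbb{M}^j$ and has a density $p(y|m)$ with respect to a fixed $\sigma$-finite measure. On this neighborhood,
\begin{itemize}
\item[(i)] $m\mapsto p(\cdot|m)$ is twice continuously differentiable as a map into $L^1$;
\item[(ii)] $\chi^2\big(W(\cdot|m')\,\|\,W(\cdot|m)\big)\le C|m'-m|^2$ for some constant $C$.
\end{itemize}
\end{assumption}

This assumption is in force throughout. It covers additive Gaussian noise, and finite signal alphabets with positive $C^2$ probabilities. The latter include observing a randomly chosen DM through a finite channel with positive entries. We say that team $i$ \emph{hears} team $j$ if $W^{ij}(\cdot|m)$ is not constant on $\mathbb{M}^j$.

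Each DM has a private seed $r^i_k$. The seeds are independent and uniform on $[0,1]$. A privately randomized policy of team $i$ is a family of measurable maps with
\[
u^i_{k,t}=\gamma^i_{k,t}\big(r^i_k,\,y^{i1}_{k,1:t-1},\,y^{i2}_{k,1:t-1}\big).
\]
As in \cite{SSY}, $\LPR^i$ denotes the set of these policies, and $\LPRS^i$ the subset of symmetric ones, which do not depend on $k$. For continuous $c^i:\PP^1\times\PP^2\to\mathbb{R}$, team $i$ minimizes
\[
J^i(\gamma^1,\gamma^2)=\frac1T\sum_{t=1}^T\E\,c^i(\mu_t,\nu_t).
\]
In the terms of \cite{SSY}, the state is reduced to the latest mean fields and there is no exogenous common variable $\omega_0$.

\begin{definition}[$\epsilon$-NE for $\G$]
A profile in $\LPR^1\times\LPR^2$ is an $\epsilon$-NE if neither team can lower its cost by more than $\epsilon$ by changing the policies of all its DMs.
\end{definition}

A deviation that uses common randomness is a mixture of private deviations, so allowing it does not change the definition.

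\subsection{The one-shot limit game.}

In the \emph{limit game}, the teams choose $\mu\in\PP^1$ and $\nu\in\PP^2$ and pay $c^i(\mu,\nu)$. A mixed strategy is a law $\Pi$ on $\PP^i$, and a mixed NE exists \cite{Glick}. In the zero-sum case $c=c^1=-c^2$, define
\begin{equation}\label{eq:values}
\bar c(\mu)=\max_\nu c(\mu,\nu),\qquad \vp=\min_\mu\bar c(\mu),\qquad \vc=\min_\Pi\max_\nu\int c(\mu,\nu)\,\Pi(d\mu).
\end{equation}
With common randomness, team 1 guarantees $\vc+o(1)$ by drawing a fresh $\mu$ in every period. Without it, the team can guarantee
\[
V_{N,T}=\inf_{\gamma^1\in\LPR^1}\ \sup_{\gamma^2\in\LPR^2}J^1(\gamma^1,\gamma^2).
\]

\begin{example}[Evasion]\label{ex:evasion}
Let $\mathbb{U}^i=[-1,1]$, $\phi^i(u)=u$ and $c=1-(m^1-m^2)^2$. Then $\vp=1$ and $\vc=0$. Take $T=1$. Against any private policy, team 2 can secure $J^1\ge1-1/N$ by playing $\E m^1_1$, and team 1 can secure $J^1\le0$ by playing an endpoint. Hence no $\epsilon$-NE exists for $2\epsilon<1-1/N$. After constants are added to the costs, this game satisfies the hypotheses of Theorems 3 and 4 of the preprint \cite{SSY}. The fixed point constructed there holds a team's own mean field fixed, whereas a deviation by the whole team moves it.
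\end{example}

\subsection{Problems studied.}

\begin{enumerate}[label=\roman*)]
\item \emph{What must a team spend to create common randomness?} See Theorems \ref{th:cut} and \ref{th:gauss}.
\item \emph{What can it then guarantee, and how does this change if it is overheard?} See Theorems \ref{th:value}--\ref{th:chaos}.
\item \emph{When can large teams dispense with common randomness in every game?} See Theorem \ref{th:class}.
\end{enumerate}

\section{Generation of Common Randomness within a Team.}\label{sec:one}

This section concerns an \emph{isolated} team, whose DMs use only their seeds and their signals about their own team. We drop the team index, write $\mu_t$ for the mean field and $m_t=\mu_t(\phi)$, and let time run indefinitely.

\subsection{Flows and amplifiers.}

Fix a policy. For a sequence $x=(x_1,x_2,\dots)$ in $\mathbb{M}$, let $Q^x$ be the law under which all seeds and signals are independent and $y_{k,t}\sim W(\cdot|x_t)$. The mean measure
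\[
M_t(x)=\E_{Q^x}[\mu_t]\in\PP
\]
depends only on $x_{1:t-1}$. The \emph{flow} of the policy is the deterministic sequence defined recursively by $\bar\mu_t=M_t(\bar m)$ and $\bar m_t=\bar\mu_t(\phi)$.

Now consider a rule for one DM that starts from an input sign $\iota\in\{-1,1\}$ and a seed, prescribes actions for $n$ periods, and then produces an output sign from all that the DM has seen. Give the input mean $z\in[-1,1]$ and regard it as part of the seed. The rule is then a symmetric policy, with a flow $\bar\mu^z_t,\bar m^z_t$. Let $F(z)$ be the mean of the output under $Q^{\bar m^z}$. These objects do not depend on $N$, and $F$ is $C^2$ by Assumption \ref{as:reg}(i).

\begin{definition}\label{def:amp}
The rule is an \emph{amplifier} if $F(0)=0$ and its \emph{gain} $\lambda=F'(0)$ exceeds $1$. For a continuous price function $\varrho:\PP\to(0,\infty)$, let
\begin{equation}\label{eq:kappa}
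\kappa(\varrho)=\inf_{\text{amplifiers}}\ \frac{\sum_{t=1}^n\varrho(\bar\mu^0_t)}{2\log\lambda},\qquad\inf\emptyset=\infty.
\end{equation}
\end{definition}

The next lemma is proved in Appendix \ref{app:kappa}.

\begin{lemma}\label{le:kappa}
We have $\kappa(\varrho)>0$, and $\kappa(\varrho)<\infty$ if and only if the team hears itself.
\end{lemma}

\subsection{A sharp threshold.}

The following theorem is the basis of the paper. Its proof is in Appendices \ref{app:conv} and \ref{app:ach}.

\begin{theorem}\label{th:cut}
Consider an isolated team and a continuous $\varrho:\PP\to(0,\infty)$.
\begin{itemize}
\item[(i)] For each $\kappa'<\kappa(\varrho)$ there are $\epsilon_N\to0$ such that, under every private policy,
\[
\E\,\dd(\mu_t,\bar\mu_t)\le\epsilon_N\quad\text{whenever}\quad\sum_{s\le t}\varrho(\bar\mu_s)\le\kappa'\log N.
\]
\item[(ii)] For each finite $\kappa'>\kappa(\varrho)$ and each law $\Pi$ on $\PP$, there are symmetric private policies and times $t_N=O(\log N)$ such that
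\[
\sum_{t\le t_N}\E\varrho(\mu_t)\le\kappa'\log N\quad\text{for large }N,
\]
$\mu_t=\mu_{t_N+1}$ for all $t>t_N$, and the law of $\mu_{t_N+1}$ converges weakly to $\Pi$.
\end{itemize}
\end{theorem}

With $\varrho\equiv1$, this is a cutoff at time $\kappa(1)\log N$. To leading order, one common bit takes as long to create as any fixed number of bits.

For (i), we show that any segment of any policy that responds strongly to a perturbation can be turned into an amplifier. Thus \eqref{eq:kappa} bounds the linear response of all policies at once. For (ii), we iterate a nearly optimal amplifier and stop just before it saturates. The amplified fluctuation is then still Gaussian, and it can be converted into any law.

\subsection{Gaussian signals.}

For $\mu\in\PP$, let
\[
a(\mu)=\sup\big\{\,|\E[\phi(U)G]|^2:\ U\sim\mu,\ G\sim\mathcal{N}(0,1)\big\},
\]
where the supremum is over all couplings of $U$ and $G$. The next theorem is proved in Appendix \ref{app:gauss}.

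\begin{theorem}\label{th:gauss}
Let $W(\cdot|m)=\mathcal{N}(m,\sigma^2I)$, and let $\phi(\mathbb{U})$ have diameter $D>0$. Then
\[
\kappa(\varrho)=\inf_{\mu:\,a(\mu)>0}\frac{\varrho(\mu)}{\log\big(1+a(\mu)/\sigma^2\big)},\qquad\text{and}\qquad\kappa(1)=\frac{1}{\log\big(1+\frac{D^2}{2\pi\sigma^2}\big)}.
\]
\end{theorem}

\section{Team against Team Games under Private Randomization.}

\subsection{The price of common randomness for a team that is not overheard.}

The game has no separate communication phase. A team must amplify through the same actions that determine its cost, and while it follows a predictable mean field $\mu$ it loses $\bar c(\mu)-\vc$ per period. The resulting value is derived in Appendix \ref{app:value}.

\begin{theorem}\label{th:value}
Consider a zero-sum game with $\vp>\vc$ in which team 2 does not hear team 1. Let $\kappa=\kappa(\bar c-\vc)$, computed for $W^{11}$. Then
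\[
\lim_{N\to\infty}\ \sup_{T\ge1}\ \left|V_{N,T}-\min\Big\{\vp,\ \vc+\frac{\kappa\log N}{T}\Big\}\right|=0.
\]
The same limit holds if team 1 is restricted to symmetric policies.
\end{theorem}

For instance, in Example \ref{ex:evasion} with $W^{11}(\cdot|m)=\mathcal{N}(m,\sigma^2)$ and $W^{21}$ constant,
\[
V_{N,T}=\min\Big\{1,\ \frac{\log N}{T\log(1+2/(\pi\sigma^2))}\Big\}+o(1).
\]
In particular, the limits $N\to\infty$ and $T\to\infty$ do not commute.

\subsection{The role of eavesdropping.}

An overheard team cannot reuse one random draw, since the opponent eventually learns it. It needs fresh randomness at a positive rate. The next theorem, proved in Appendix \ref{app:leak}, shows that this has a permanent cost.

\begin{theorem}\label{th:leak}
Consider a zero-sum game with $\vp>\vc$. Suppose that a finite set $A\subset\PP^1$ carries every minimizer $\Pi$ in \eqref{eq:values}, and that the laws $W^{21}(\cdot|\mu(\phi^1))$, $\mu\in A$, are pairwise distinct. Then
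\[
\liminf_{N\to\infty}\ \inf_{T\ge1}V_{N,T}>\vc.
\]
\end{theorem}

The reason is that a mean field that stays near a finite set produces almost no entropy. Each opposing DM can then predict it, however weak its signal is. A team can nevertheless produce fresh randomness by leaving that set in a small fraction of the periods. The following result is proved in Appendix \ref{app:chaos}.

\begin{theorem}\label{th:chaos}
Consider a zero-sum game with $\mathbb{U}^1=[-1,1]$, $\phi^1(u)=u$ and $W^{11}(\cdot|m)=\mathcal{N}(m,\sigma^2)$. Fix all data other than $\sigma$. For each $\epsilon>0$ there is $\sigma_0>0$ such that, if $0<\sigma\le\sigma_0$ and $T_N/\log N\to\infty$, then
\[
\limsup_{N\to\infty}V_{N,T_N}\le\vc+\epsilon.
\]
This bound is achieved by symmetric policies.
\end{theorem}

Here the team runs an expanding map of the circle in its mean field, at a rate that the opponent cannot follow. In Example \ref{ex:evasion} with Gaussian signals and small $\sigma$, Theorems \ref{th:leak} and \ref{th:chaos} place all limit points of $V_{N,T_N}$ strictly between $\vc$ and $\vp$.

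\subsection{Existence of privately randomized approximate Nash equilibria.}

We can now answer the question of \cite{SSY} for $\G$. The proof is in Appendix \ref{app:class}.

\begin{theorem}\label{th:class}
Fix the signal kernels and a sequence of horizons $T_N$. The following are equivalent.
\begin{itemize}
\item[(a)] For all continuous $c^1,c^2$, there are $\epsilon_N$-NE in $\LPR^1\times\LPR^2$ with $\epsilon_N\to0$.
\item[(b)] For all continuous $c^1,c^2$, there are $\epsilon_N$-NE in $\LPRS^1\times\LPRS^2$ with $\epsilon_N\to0$.
\item[(c)] Each team hears itself, neither team hears the other, and $T_N/\log N\to\infty$.
\end{itemize}
Under (c), the costs of every mixed NE of the limit game are limits of the costs of such symmetric equilibria. If neither team hears the other and the limit game has no pure NE, then $T_N/\log N\to\infty$ is necessary for that particular game to have private $o(1)$-NE.
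\end{theorem}

\section{Conclusion.}

In repeated games with smooth private signals, size alone does not replace common randomness. A team that hears itself and is not overheard can replace it by time, at a total cost of $\kappa\log N$ to leading order. We have not determined the exact long-run value of an overheard team, for which Theorems \ref{th:leak} and \ref{th:chaos} give only bounds. We have also not treated controlled states, or found a single-letter form of $\kappa$ for non-Gaussian signals.

\section{Appendix.}

The letter $C$ denotes constants that do not depend on $N$, on $T$, or on any policy that is taken to be arbitrary. We write $H$, $I$ and $D(\cdot\|\cdot)$ for entropy, mutual information and relative entropy. Two elementary facts are used repeatedly.

\emph{Sampling.} The empirical measure of $K$ independent draws is within expected $\dd$-distance $K^{-1/2}$ of their average law. The same holds for $K$ draws without replacement from a list. Since the costs are bounded and uniformly continuous, small expected distances give small errors in expected cost.

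\emph{Open-loop replies.} Against any policy of team 1, team 2 has a deterministic sequence of actions with
\begin{equation}\label{eq:reply}
\E c^2(\mu_t,\nu_t)\le\min_\nu\E c^2(\mu_t,\nu)+o(1)\quad\text{for all }t,
\end{equation}
where $o(1)$ is uniform in $t$ and in the policy. Indeed, the law of $\mu_t$ is determined by $\nu_{1:t-1}$, so $\nu_t$ can be chosen recursively within $N^{-1/2}$ of a minimizer. Against such a reply, the signals $y^{12}$ are independent noise and can be absorbed into the seeds, so team 1 is isolated. The same holds with the teams exchanged.

\subsection{Proof of Lemma \ref{le:kappa}.}\label{app:kappa}

Let $e_t$ be the $L^1$ distance between the laws of a DM's data up to time $t$ under input means $z$ and $0$. Then $e_0=|z|$ and $|\bar m^z_t-\bar m^0_t|\le Ce_{t-1}$. Since $W$ is Lipschitz in $L^1$, we get $e_t\le(1+C)e_{t-1}$. Hence $\lambda\le(1+C)^n$, and $\kappa(\varrho)>0$ because $\min\varrho>0$. If $W$ is constant on $\mathbb{M}$, then $e_t=|z|$ and no amplifier exists.

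Suppose that $W$ is not constant on $\mathbb{M}$. Then, for some Borel set $Y_0$, the function $W(Y_0|\cdot)$ has a nonzero derivative along a segment in $\mathbb{M}$, at an interior point of that segment. So there are $\mu^+,\mu^-\in\PP$ such that
\begin{equation}\label{eq:beta}
m(z)=\tfrac{1+z}{2}\mu^+(\phi)+\tfrac{1-z}{2}\mu^-(\phi),\qquad\beta(z)=W(Y_0|m(z))-W(Y_0|m(0))
\end{equation}
satisfy $\beta'(0)>0$.

Let the DM play a draw from $\mu^\iota$ for $n$ periods, with $n$ odd. It converts each signal $y$ into a random sign with conditional mean $1_{Y_0}(y)-W(Y_0|m(0))$ and outputs the majority. The signs are independent with mean $\beta(z)$. Thus $F(0)=0$, and $F'(0)$ is $\beta'(0)$ times the expected absolute value of a sum of $n$ fair signs. This exceeds $1$ for large $n$. \qed

\subsection{Proof of Theorem \ref{th:cut}(i).}\label{app:conv}

We may assume $\kappa'>0$. Fix $\kappa''\in(\kappa',\kappa(\varrho))$ and a policy. Put $S_t=\sum_{s\le t}\varrho(\bar\mu_s)$, and let $n$ be the last $t$ with $S_t\le\kappa'\log N$. Then $n\le C\log N$. Define
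\[
g_t=e^{S_t/(2\kappa'')},\qquad\delta=N^{-1/2}\log^2N.
\]
The sequence $g_t\ge1$ is increasing and $g_n\le N^{\kappa'/(2\kappa'')}$. Therefore
\begin{equation}\label{eq:small}
n^6\,\delta\,g_n\to0\quad\text{uniformly over policies.}
\end{equation}

\emph{Step 1: the mean field nearly solves the flow equation.} Let $[m]$ be a nearest point to $m$ in an $N^{-2}$-net of $\mathbb{M}$ of polynomial size. Let $P$ be the law of the seeds and signals up to time $n$. Let $P'$ be their law when the signals are instead drawn from $W(\cdot|[m_t])$. Coupling the $nN$ signals successively gives $\|P-P'\|_1\le Cn/N$.

For each sequence $x$ of net points, $P'$ and $Q^x$ have the same density on the event $\{[m_t]=x_t\text{ for all }t\le n\}$. Under $Q^x$ the DMs are independent. The variables $\dd(\mu_t,M_t(x))$ and $|m_t-M_t(x)(\phi)|$ then have mean at most $CN^{-1/2}$, and each DM affects them by at most $C/N$. By the bounded differences inequality, each exceeds $\delta/2$ with probability at most $\exp(-\log^4N/C)$.

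There are only $\exp(O(\log^2N))$ sequences $x$. By a union bound, with $P$-probability $1-o(1)$ the random sequence $x_t=[m_t]$ satisfies
\begin{equation}\label{eq:path}
|x_t-M_t(x)(\phi)|\le\delta,\qquad\dd(\mu_t,M_t(x))\le\delta,\qquad t\le n.
\end{equation}
We work on this event.

\emph{Step 2: linearization.} Let $u_t,y_t$ be the actions and signals of a uniformly chosen DM, and let $\bar\E$ denote expectation under $Q^{\bar m}$. The score
\[
\ell_s=\nabla_mp(y_s|\bar m_s)/p(y_s|\bar m_s)
\]
is centered. By Assumption \ref{as:reg}(ii) and Fatou's lemma, $\nabla_mp$ vanishes almost everywhere on $\{p=0\}$ and $\bar\E|\ell_s|^2\le C$. Put $A_{ts}=\bar\E[\phi(u_t)\ell_s^\top]$ for $s<t$, and $\Delta_t=x_t-\bar m_t$. Taylor's formula for $M_t(\cdot)(\phi)$ along the segment from $\bar m$ to $x$, together with \eqref{eq:path}, gives
\begin{equation}\label{eq:lin}
\Delta_t=\sum_{s<t}A_{ts}\Delta_s+\varepsilon_t,\qquad|\varepsilon_t|\le\delta+C\Big(\sum_{s<t}|\Delta_s|\Big)^2.
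\end{equation}
The constant does not depend on $t$, because the undifferentiated factors of the product density have $L^1$ norm one. Let $R=(I-A)^{-1}$. This matrix is block lower triangular with $R_{tt}=I$, and $\Delta_t=\sum_{s\le t}R_{ts}\varepsilon_s$.

\emph{Step 3: the linear response.} We claim that, for a constant $C_0$,
\begin{equation}\label{eq:res}
\|R_{ts}\|\le C_0\,n\,g_t/g_s,\qquad s\le t\le n.
\end{equation}
Fix $s<t$. For a centered function $h$ of $y_s$, put
\[
\Psi(h)=\sum_{s<r\le t}R_{tr}\,\bar\E[\phi(u_r)h(y_s)].
\]
Suppose first that $|h|\le1$. Let $B\ge1$ bound $|\phi|$, let $e$ be a unit vector, and consider the following rule with input $\iota$.
\begin{itemize}
\item The DM picks $k$ uniformly and draws a seed. It privately simulates independent signals $y_r\sim W(\cdot|\bar m_r)$ for $r<s$, and $y_s\sim(1+\iota h(y))W(dy|\bar m_s)$.
\item Starting from this history, it plays periods $s+1,\dots,t$ of $\gamma_k$ with real signals.
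\item It outputs a sign with conditional mean $\langle e,\phi(u_t)-\bar m_t\rangle/(2B)$.
\end{itemize}
At $z=0$, the flow of this rule is $\bar\mu_{s+1},\dots,\bar\mu_t$, and $F(0)=0$. The derivatives $\dot m_r$ of its flow at $z=0$ satisfy
\[
\dot m_r=\bar\E[\phi(u_r)h(y_s)]+\sum_{s<r'<r}A_{rr'}\dot m_{r'}.
\]
Hence $F'(0)=\langle e,\Psi(h)\rangle/(2B)$. Either $F'(0)\le1$, or the rule is an amplifier and \eqref{eq:kappa} gives $2\kappa''\log F'(0)\le S_t-S_s$. In both cases $F'(0)\le g_t/g_s$. So every bounded centered $h$ satisfies
\[
|\Psi(h)|\le2B\|h\|_\infty\,g_t/g_s.
\]

Since $R=I+RA$, we have $R_{ts}v=\Psi(\langle v,\ell_s\rangle)$ for each unit vector $v$. Truncating at level $K$ and recentering splits $\langle v,\ell_s\rangle$ into a centered part bounded by $2K$ and a centered part of $L^1$ norm at most $C/K$. Thus, for some $C_1\ge1$,
\[
\|R_{ts}\|\le C_1K\frac{g_t}{g_s}+\frac{C_1}{K}\sum_{s<r\le t}\|R_{tr}\|.
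\]
Take $K=2C_1n$. Downward induction on $s$ gives $\|R_{ts}\|\le2C_1Kg_t/g_s$, which is \eqref{eq:res}.

\emph{Step 4: the nonlinear term.} We show by induction that $|\Delta_t|\le2C_0n^2\delta g_t$ for large $N$. If this holds before time $t$, then \eqref{eq:lin} and \eqref{eq:small} give, for all $s\le t$,
\[
|\varepsilon_s|\le\delta+C(2C_0n^3\delta g_s)^2\le2\delta g_s.
\]
The bound at time $t$ now follows from \eqref{eq:res}. Finally,
\[
\dd(\mu_t,\bar\mu_t)\le\delta+\|M_t(x)-M_t(\bar m)\|_1\le\delta+C\sum_{s<t}|\Delta_s|\le\delta+Cn^3\delta g_n\to0.
\]
Since $\dd\le2$ and the event \eqref{eq:path} has probability $1-o(1)$ uniformly over policies, (i) follows. \qed

\subsection{Proof of Theorem \ref{th:cut}(ii).}\label{app:ach}

Fix an amplifier whose ratio in \eqref{eq:kappa} is below $\kappa'$. Constants may depend on it. The DMs start from independent fair signs and run the amplifier in rounds. Each round uses fresh private seeds, and each DM's output becomes its next input. Let $X_b$ be the average sign after round $b\ge0$.

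\emph{Step 1: one round.} Condition on inputs with average $z$. Let $\eta^N_t$ be the empirical measure of the DMs' data in this round (input, seed and first $t$ signals). Let $\eta^z_t$ be the law of one DM's data under the flow. For bounded measurable $f$, we claim:
\begin{itemize}
\item[(A)] $\|(\eta^N_t-\eta^z_t)(f)\|_{L^2}\le C\|f\|_\infty N^{-1/2}$;
\item[(B)] if $z=z_N\to0$, then $\sqrt N(\eta^N_t-\eta^z_t)(f)$ converges in law to a centered normal variable whose variance depends only on $f$ and $t$.
\end{itemize}
We use the standard induction for particle systems \cite{DM}. At $t=0$, both claims follow from independence of the seeds. Put $K_mf(h)=\int f(h,y)W(dy|m)$. Then
\begin{align*}
(\eta^N_t-\eta^z_t)(f)={}&\big[\eta^N_t(f)-\eta^N_{t-1}(K_{m_t}f)\big]+\eta^N_{t-1}\big(K_{m_t}f-K_{\bar m^z_t}f\big)\\
&+(\eta^N_{t-1}-\eta^z_{t-1})(K_{\bar m^z_t}f),
\end{align*}
and $m_t-\bar m^z_t=(\eta^N_{t-1}-\eta^z_{t-1})(\phi\circ\gamma_t)$. Given the past, the bracket is an average of independent bounded centered variables. Also $K_mf$ is Lipschitz in $m$ for the supremum norm. This proves (A).

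For (B), Taylor's formula and (A) show that the last two terms sum to
\[
(\eta^N_{t-1}-\eta^z_{t-1})(\tilde f)+o_P(N^{-1/2}),\qquad\tilde f=K_{\bar m^0_t}f+\big\langle\eta^0_{t-1}(\nabla_mK_{\bar m^0_t}f),\,\phi\circ\gamma_t\big\rangle.
\]
By (A), the conditional variance of $\sqrt N$ times the bracket converges in probability to a constant. Its conditional characteristic function therefore converges in probability to that of a fixed normal law. With the induction hypothesis for $\tilde f$, this proves (B).

\emph{Step 2: iteration.} Put $\xi_0=\sqrt NX_0$ and $\xi_b=\sqrt N(X_b-F(X_{b-1}))$. By (A), $\E\xi_b^2\le C$ for all $b$, and $X_b\to0$ in probability for fixed $b$. By (B), each vector $(\xi_0,\dots,\xi_b)$ converges in law to a vector of independent centered normal variables, the first of which is standard.

Let $Z_b=\sqrt N\lambda^{-b}X_b$. Since $|F(z)-\lambda z|\le Cz^2$,
\begin{equation}\label{eq:Z}
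|Z_b-Z_{b-1}-\lambda^{-b}\xi_b|\le C\lambda^bN^{-1/2}Z_{b-1}^2.
\end{equation}
Let $b_N$ be the first $b$ with $\lambda^bN^{-1/2}\ge(\log N)^{-1/4}$. Then $\theta_N=\lambda^{b_N}N^{-1/2}$ is of order $(\log N)^{-1/4}$.

The event $\sum_{b\le b_N}\lambda^{-b}|\xi_b|\le K$ has probability at least $1-C/K$. On this event, for large $N$, induction in \eqref{eq:Z} gives
\[
|Z_b|\le K+1,\qquad\Big|Z_b-\sum_{j\le b}\lambda^{-j}\xi_j\Big|\le C(K+1)^2\theta_N,\qquad b\le b_N.
\]
The tails of the series are uniformly small in $L^1$. Hence $Z_{b_N}=X_{b_N}/\theta_N$ converges in law to a nondegenerate normal variable $Z$, and $\max_{b\le b_N}|X_b|\to0$ in probability.

By (A) and continuity of the flow in $z$, every round has expected price $\sum_{t\le n}\varrho(\bar\mu^0_t)+o(1)$, uniformly. Since $b_N\le1+\log N/(2\log\lambda)$, the total expected price is at most $(\kappa'-\epsilon)\log N$ for some $\epsilon>0$ and all large $N$.

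\emph{Step 3: reading the fluctuation.} Take $\mu^\pm$ and $Y_0$ from \eqref{eq:beta}. A DM whose last output is $\iota$ draws an action from $\mu^\iota$ and holds it for $l=\lceil(\log N)^{3/4}\rceil$ periods. This costs $o(\log N)$. During these periods, $m_t=m(X_{b_N})+O_P(N^{-1/2})$. Let $\hat p_k$ be the fraction of DM $k$'s signals that fall in $Y_0$. Then
\[
\hat Z_k:=\frac{\hat p_k-W(Y_0|m(0))}{\beta'(0)\theta_N}=Z_{b_N}+O_P\Big(\theta_N+\frac{l^{-1/2}}{\theta_N}\Big)=Z_{b_N}+o_P(1).
\]

Put $t_N=nb_N+l$. If $\Pi=\sum_jp_j\delta_{\mu^{(j)}}$ has finite support, partition $\mathbb{R}$ into intervals $I_j$ with $P(Z\in I_j)=p_j$. When $\hat Z_k\in I_j$, DM $k$ draws an action from $\mu^{(j)}$ and keeps it forever. Since $Z$ has no atoms, the expected fraction of DMs whose interval differs from that of $Z_{b_N}$ tends to zero. So the law of $\mu_{t_N+1}$ converges to $\Pi$. Only this last step depends on $\Pi$, and a diagonal argument covers general $\Pi$. \qed

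\subsection{Proof of Theorem \ref{th:gauss}.}\label{app:gauss}

By rescaling $\phi$, assume $\sigma=1$.

\emph{Step 1: lower bound.} Consider an amplifier. Let $\dot m_t$ be the derivative of $\bar m^z_t$ at $z=0$, and put $a_t=a(\bar\mu^0_t)$ and $h_t^2=\sum_{s\le t}|\dot m_s|^2$. At $z=0$, the score of the data up to time $t$ is $\iota+L_t$, where
\[
L_t=\sum_{s\le t}\langle\dot m_s,y_s-\bar m^0_s\rangle\sim\mathcal{N}(0,h_t^2).
\]
Hence $\dot m_t=\E[\phi(u_t)(\iota+L_{t-1})]$ and $|\dot m_t|\le B+\sqrt{a_t}\,h_{t-1}$, where $B$ bounds $|\phi|$. It follows that $h_t\le\sqrt{1+a_t}\,h_{t-1}+B$, and so
\[
\lambda\le1+h_n\le1+Bn\prod_{t\le n}\sqrt{1+a_t}.
\]
Apply this to $j$ consecutive copies of the amplifier, which have gain $\lambda^j$ and a periodic flow. Letting $j\to\infty$ gives $2\log\lambda\le\sum_{t\le n}\log(1+a_t)$. Thus $\kappa(\varrho)$ is at least the stated infimum.

\emph{Step 2: upper bound.} Fix $\mu$ and a coupling with $b=\E[\phi(U)G]\ne0$. Choose actions $u^\pm$ with $v=(\phi(u^+)-\phi(u^-))/2\ne0$. In period 1, the DM plays $u^\iota$ and sets $g_1=\langle v/|v|,y_1-\bar m^0_1\rangle$. In period $t\ge2$, it draws its action from the law of $U$ given $G=g_{t-1}$, and sets
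\[
g_t=\frac{g_{t-1}+\langle b,y_t-\mu(\phi)\rangle}{\sqrt{1+|b|^2}}.
\]
The output is the sign of $g_n$.

Under the flow, $g_t\sim\mathcal{N}(\alpha_t(z),1)$ with $\alpha_1(z)=|v|z$. By induction, for $t\ge2$,
\[
\alpha_t(0)=0,\qquad\bar\mu^0_t=\mu,\qquad\dot m_t=b\,\alpha_{t-1}'(0),\qquad\alpha_t'(0)=\sqrt{1+|b|^2}\,\alpha_{t-1}'(0).
\]
The gain is $\sqrt{2/\pi}\,|v|(1+|b|^2)^{(n-1)/2}$. Letting $n\to\infty$ gives $\kappa(\varrho)\le\varrho(\mu)/\log(1+|b|^2)$, which proves the first formula.

For a unit vector $e$, the variable $\langle e,\phi(U)\rangle$ lies in an interval of length $D$. Hence $\E[\langle e,\phi(U)\rangle G]\le\frac D2\E|G|=D/\sqrt{2\pi}$. Equality is attained when the sign of $G$ selects one of two actions that realize the diameter. This proves the second formula. \qed

\subsection{Proof of Theorem \ref{th:value}.}\label{app:value}

Let $\varrho=\bar c-\vc$, which is continuous and at least $\vp-\vc>0$. All error terms below are uniform in $T$.

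\emph{Step 1: lower bound.} Fix a policy of team 1, and let team 2 use the reply \eqref{eq:reply}. Every period costs team 1 at least $\max_\nu\E c(\mu_t,\nu)-o(1)\ge\vc-o(1)$, and team 1 is isolated.

If $\kappa=\infty$, its DMs are independent by Lemma \ref{le:kappa}. Then $\E\dd(\mu_t,\bar\mu_t)\le N^{-1/2}$ for all $t$, and every period costs at least $\vp-o(1)$.

Otherwise fix $0<\kappa'<\kappa$, and let $n$ be the last $t\le T$ with $\sum_{s\le t}\varrho(\bar\mu_s)\le\kappa'\log N$. By Theorem \ref{th:cut}(i), each period $t\le n$ costs at least $\vc+\varrho(\bar\mu_t)-o(1)$. If $n=T$, the average cost is at least $\vp-o(1)$. If $n<T$, it is at least
\[
\vc+\frac{\kappa'\log N-\max\varrho}{T}-o(1).
\]
The term $\max\varrho$ is absorbed by lowering $\kappa'$ slightly.

\emph{Step 2: upper bound.} Independent draws from a minimizer of $\bar c$ guarantee $\vp+o(1)$. If $\kappa<\infty$, fix $\kappa'>\kappa$ and use the policy of Theorem \ref{th:cut}(ii) for a minimizer $\Pi$ in \eqref{eq:values}. Team 1 ignores team 2, and team 2 does not hear team 1. So $\mu_t$ and $\nu_t$ are independent under every policy of team 2, and period $t$ costs at most $\max_\nu\E c(\mu_t,\nu)$. This is at most $\vc+\E\varrho(\mu_t)$ for $t\le t_N$, and it equals $\vc+o(1)$ for $t>t_N$. The policy therefore guarantees $\vc+\kappa'\log N/T+o(1)$.

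Finally, when $0<\kappa<\infty$, the function $\min\{\vp,\vc+\kappa's\}$ converges uniformly in $s\ge0$ as $\kappa'\to\kappa$. Both policies in Step 2 are symmetric. \qed

\subsection{Proof of Theorem \ref{th:leak}.}\label{app:leak}

We begin with an entropy inequality. Let $\mathcal{F}_t$ be generated by all seeds and by all signals up to period $t$. Put
\[
\mathsf{f}(\alpha,q)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)+\alpha\log q.
\]

\begin{lemma}\label{le:ent}
Consider $N$ DMs with independent seeds $r_k$ and with signals $y_{k,t}$ that, given $\mathcal{F}_{t-1}$, are i.i.d.\ with law $W_t$. Write $h_{S,t}=(r_k,y_{k,1:t})_{k\in S}$. Let $x_t$ be finite-valued and $\mathcal{F}_{t-1}$-measurable. Let $\hat W_t$ be a law determined by $x_t$, and let $\xi_t$ be a function of $x_t$ with at most $q$ values. Suppose that $\xi_t$ can be guessed from $h_{S,t-1}$ with error probability at most $\alpha\le1/2$, on average over $t\le T$ and over sets $S$ of size $K\le N$. Then
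\[
\sum_{t\le T}H(\xi_t|x_{1:t-1})\le\frac{2K}{N}H(x_{1:T})+2K\sum_{t\le T}\E D(W_t\|\hat W_t)+T\,\mathsf{f}(\alpha,q).
\]
\end{lemma}

\begin{proof}
Let $\mathcal{D}_S$ be the relative entropy of the law of $(x_{1:T},h_{S,T})$ with respect to the following reference law. The sequence $x_{1:T}$ keeps its law. Given $x_{1:T}$, all seeds and signals are independent, the seeds are uniform, and $y_{k,t}\sim\hat W_t$. The chain rule, in the order $r_S,x_1,y_{S,1},x_2,\dots$, gives
\[
\mathcal{D}_S=\sum_tI(x_t;h_{S,t-1}|x_{1:t-1})+\sum_t\E D\big(\mathrm{Law}(y_{S,t}|x_{1:t},h_{S,t-1})\,\big\|\,\hat W_t^{\otimes S}\big).
\]
For the set of all $N$ DMs, convexity bounds this by $H(x_{1:T})+N\sum_t\E D(W_t\|\hat W_t)$.

Given $x_{1:T}$, the reference law is a product over DMs. So $\mathcal{D}_S$ is nonnegative and superadditive over disjoint sets. Choosing $\lfloor N/K\rfloor\ge N/(2K)$ disjoint random sets shows that the average of $\mathcal{D}_S$ over $|S|=K$ is at most $2K/N$ times the preceding bound. To conclude, use
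\[
H(\xi_t|x_{1:t-1})\le I(x_t;h_{S,t-1}|x_{1:t-1})+H(\xi_t|h_{S,t-1}),
\]
Fano's inequality, and concavity of $\mathsf{f}$ in $\alpha$.
\end{proof}

Suppose that the theorem fails. Along a sequence $N\to\infty$, there are then horizons $T=T_N$ and policies of team 1 that guarantee $\vc+o(1)$. Let $s_t$ be a nearest point of $A$ to $\mu_t$, and put $\hat m_t=s_t(\phi^1)$. For $s\in A$, let $\nu^*(s)$ maximize $c(s,\cdot)$.

\emph{Step 1: a reply.} We define a symmetric policy of team 2 recursively. It uses only the seeds and the signals $y^{21}$. In period $t$, it follows whichever of these two rules gives the larger value of $\E c(\mu_t,\nu_t)$:
\begin{itemize}
\item[(I)] Each DM draws from a fixed maximizer of $\nu\mapsto\E c(\mu_t,\nu)$.
\item[(II)] DM $k$ computes the most probable value $\hat s_{k,t}$ of $s_t$ given $y^{21}_{k,1:t-1}$, and draws from $\nu^*(\hat s_{k,t})$.
\end{itemize}
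By (I), period $t$ costs at least $\max_\nu\E c(\mu_t,\nu)-o(1)$. The function $\Pi\mapsto\max_\nu\int c\,d\Pi$ is continuous on a compact set, and its minimizers are carried by $A$. Since the average cost is at most $\vc+o(1)$, we obtain
\begin{equation}\label{eq:near}
\sum_t\E\dd(\mu_t,s_t)=o(T),\qquad\text{and hence}\qquad\sum_t\E|m^1_t-\hat m_t|^2=o(T).
\end{equation}

\emph{Step 2: $H(s_{1:T})=o(T)$.} Team 1 might extract randomness from the reply, so we track both teams. Fix integers $K,K'$ and $\theta\in(0,1)$. Let $e_t$ be the cell containing $m^2_t$ in a cubic grid of side $\theta$, and put $x_t=(s_t,e_t)$.

Apply Lemma \ref{le:ent} to team 1 with both of its signals and $\xi_t=s_t$. For $\hat W_t$, replace $m^1_t$ by $\hat m_t$, and replace $m^2_t$ by a fixed point of $e_t\cap\mathbb{M}^2$. By Assumption \ref{as:reg}(ii) and \eqref{eq:near}, the divergences sum to at most $C\theta^2T+o(T)$. Guess $s_t$ as the point of $A$ nearest to the empirical measure of the $K$ sampled actions. The average error probability is at most $CK^{-1/2}+o(1)$.

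Next apply the lemma to team 2 with the signals $y^{21}$, sample size $K'$, $\xi_t=e_t$ and $\hat W_t=W^{21}(\cdot|\hat m_t)$. The divergences sum to $o(T)$. Guess $e_t$ as the cell containing the sample average of $\phi^2$. For a uniformly shifted grid, the average error probability is at most $C/(\theta\sqrt{K'})$. The policies do not depend on the grid, so we may fix a shift for which this bound holds.

Adding the two inequalities gives
\[
\Big(1-\frac{2(K+K')}{N}\Big)\frac{H(x_{1:T})}{T}\le\mathsf{f}\Big(\frac{C}{\sqrt K},|A|\Big)+CK\theta^2+\mathsf{f}\Big(\frac{C}{\theta\sqrt{K'}},C\theta^{-d_2}\Big)+o(1),
\]
provided that the error bounds are below $1/2$. Let $N\to\infty$, then $K'\to\infty$, then $\theta\to0$, and then $K\to\infty$. Since $H(s_{1:T})\le H(x_{1:T})$, the claim follows.

\emph{Step 3: prediction.} Write $y_t=y^{21}_{1,t}$ and $W=W^{21}$, with density $p$. Consider the mixture density
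\[
g(y_{1:T})=\sum_{a\in A^T}P(s_{1:T}=a)\prod_tp\big(y_t|a_t(\phi^1)\big),
\]
and let $g_t$ be its conditional law of $y_t$ given $y_{1:t-1}$. Bounding the mixture below by the term $a=s_{1:T}$ gives
\begin{align*}
\sum_t\E D\big(W(\cdot|m^1_t)\|g_t\big)&=\E\log\frac{\prod_tp(y_t|m^1_t)}{g(y_{1:T})}\\
&\le H(s_{1:T})+\sum_t\E D\big(W(\cdot|m^1_t)\|W(\cdot|\hat m_t)\big)=o(T).
\end{align*}
By Pinsker's inequality and \eqref{eq:near}, $\sum_t\E\|g_t-W(\cdot|\hat m_t)\|_1=o(T)$. The finitely many laws $W(\cdot|s(\phi^1))$, $s\in A$, are distinct. Choosing the one nearest to $g_t$ therefore predicts $s_t$ from $y_{1:t-1}$ with average error probability $o(1)$.

The guess in (II) is at least as accurate. Under (II), the expected distance between $\nu_t$ and $\nu^*(s_t)$ would thus be $o(1)$ on average over $t$. Since $c(s_t,\nu^*(s_t))\ge\vp$, and the reply does at least as well as (II) in every period, the average cost is at least $\vp-o(1)$. This contradicts $\vp>\vc$. \qed

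\subsection{Proof of Theorem \ref{th:chaos}.}\label{app:chaos}

Choose a finitely supported $\Pi$ with $\max_\nu\int c\,d\Pi\le\vc+\epsilon$. Choose a map $\psi\mapsto\mu^\psi$ on $\mathbb{R}/2\pi\mathbb{Z}$ that is constant on each of finitely many arcs and carries the uniform law to $\Pi$. Fix an integer $q\ge1/\epsilon$. We will choose a large integer $L$, and then a small $\sigma$.

A \emph{broadcast} of angles $\alpha_k$ takes two periods, in which DM $k$ plays $\cos\alpha_k$ and then $\sin\alpha_k$. Its two signals form the complex number $\zeta+\sigma w_k$, where $\zeta=N^{-1}\sum_ke^{\mathrm{i}\alpha_k}$ and the $w_k$ are independent standard planar Gaussian vectors. The DM then sets $\theta_k=\arg(\zeta+\sigma w_k)$.

Team 1 ignores team 2 and restarts with fresh private seeds every $\lceil\sqrt N\rceil$ periods. Each such epoch begins with independent uniform angles $\theta_k$ and has two phases.
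\begin{itemize}
\item The \emph{warm-up} consists of $\lceil\log N\rceil+1$ broadcasts of $\alpha_k=\theta_k$. Let $t_0$ be its length in periods.
\item Afterwards the team repeats a block of $q$ \emph{playing periods} followed by a broadcast of $\alpha_k=L^q\theta_k$. In the $j$th playing period, DM $k$ draws its action from $\mu^{L^j\theta_k}$.
\end{itemize}
If $t$ is the $j$th playing period of a block, put $\Theta_t=L^j\arg\zeta$, with $\zeta$ from the latest broadcast. Times are counted within the epoch.

\emph{Step 1: amplitude.} We show that $|\zeta|\ge1/2$ from the last warm-up broadcast to the end of the epoch, with probability arbitrarily close to one when $\sigma$ is small and $N$ is large.

Fix a small $\delta>0$ and a large $G\ge3$. By the central limit theorem, the first broadcast has $|\zeta|\ge\delta N^{-1/2}$ except with probability $\delta^2+o(1)$. Given $\zeta$, the next value is an average of $N$ i.i.d.\ unit vectors. During the warm-up, its mean has modulus $f(|\zeta|/\sigma)$, where $f(r)=\E\cos\arg(r+w)$. The function $f$ is increasing, with $f'(0)>0$ and $f(\infty)=1$. So for small $\sigma$,
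\[
f(r/\sigma)\ge\min\{3/4,\,2Gr\}\quad\text{for all }r\ge0.
\]
Put $r_j=\min\{1/2,G^j\delta N^{-1/2}\}$. By Chebyshev's inequality, a modulus of at least $r_{j-1}$ is followed by one of at least $r_j$, except with probability $(G^j\delta)^{-2}+16/N$. At the end of the warm-up, $r_j=1/2$.

In later broadcasts, $|\zeta|\ge1/2$ implies that the next mean has modulus at least
\[
\E\cos\big(L^q\arg(1+\sigma w/|\zeta|)\big)\ge3/4
\]
for small $\sigma$. Each of these broadcasts fails with probability at most $16/N$. The total failure probability is at most $\delta^2+2(G\delta)^{-2}+o(1)$, as required.

\emph{Step 2: symmetry.} Let $\omega_s=L^{n(s)}$, where $n(s)$ counts the playing periods up to and including $s$. For $\vartheta\in\mathbb{R}$, add $\vartheta$ to all initial angles, and rotate the noises $w_k$ of a broadcast containing period $s$ by $\omega_s\vartheta$. This preserves the law of team 1's process. By induction, it adds $\omega_s\vartheta$ to every angle used in period $s$, and to $\Theta_s$. In particular, all these angles are uniform.

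Mark the rotated process with a prime, and use the same private variables for the action draws in both processes. Sine and cosine are Lipschitz, and a uniform angle changes arc with probability at most proportional to the shift. Hence
\begin{equation}\label{eq:rot}
\E|m^1_s-m^{1\prime}_s|\le C\omega_s|\vartheta|,
\end{equation}
where $C$ depends only on the number of arcs.

Also, $L^j\theta_k-\Theta_t=L^j\arg(1+\sigma w_k/\zeta)$ modulo $2\pi$. By Step 1 and uniformity of $\Theta_t$, the expected distance $\E\dd(\mu_t,\mu^{\Theta_t})$ is uniformly small over playing periods. So, for fixed $L$, small $\sigma$ and large $N$,
\begin{equation}\label{eq:agree}
\E c(\mu_t,\nu_t)\le\E c(\mu^{\Theta_t},\nu_t)+\epsilon.
\end{equation}

\emph{Step 3: the opponent cannot follow.} Fix a policy of team 2, a playing period $t\ge2t_0$, and $\psi\in[0,2\pi)$. Take $\vartheta=\psi/\omega_t$, so that $\Theta_t'=\Theta_t+\psi$. At least half of the periods in $(s,t]$ come after the warm-up, and at least a third of those are playing periods. Thus $\omega_s|\vartheta|\le2\pi L^{-(t-s)/6}$.

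Drive two copies of team 2 by $m^1$ and $m^{1\prime}$, which agree in earlier epochs. Use the same seeds, and couple corresponding signals maximally. Let $\delta_s$ be the expected fraction of DMs whose two histories differ after period $s$. Since the kernels are Lipschitz in $L^1$,
\[
\delta_s\le(1+C_2)\delta_{s-1}+C_2\E|m^1_s-m^{1\prime}_s|,\qquad\delta_0=0,
\]
where $C_2$ depends only on $W^{21}$, $W^{22}$ and $\phi^2$. With \eqref{eq:rot}, this gives
\[
\E\dd(\nu_t,\nu_t')\le2\delta_{t-1}\le C\sum_{j\ge1}\big((1+C_2)L^{-1/6}\big)^j.
\]
The right side tends to zero as $L\to\infty$, independently of $\sigma$, $N$ and the policy.

The pair $(\Theta_t+\psi,\nu_t')$ has the same law as $(\Theta_t,\nu_t)$. So for large $L$,
\[
\E c(\mu^{\Theta_t},\nu_t)=\E c(\mu^{\Theta_t+\psi},\nu_t')\le\E c(\mu^{\Theta_t+\psi},\nu_t)+\epsilon.
\]
Averaging over $\psi$ bounds the right side by $\vc+2\epsilon$. By \eqref{eq:agree}, period $t$ costs at most $\vc+3\epsilon$.

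The remaining periods are broadcasts or lie among the first $2t_0$ periods of an epoch. Since $T_N/\log N\to\infty$, they form a fraction at most $2\epsilon+o(1)$ of the horizon. As $c$ is bounded, rescaling $\epsilon$ completes the proof. \qed

\subsection{Proof of Theorem \ref{th:class}.}\label{app:class}

Clearly (b) implies (a).

\emph{Step 1: (c) implies (b).} Let $(\Pi^1,\Pi^2)$ be a mixed NE of the limit game. By Lemma \ref{le:kappa}, team $i$ can use the policy of Theorem \ref{th:cut}(ii) with $\varrho\equiv1$ and target $\Pi^i$. Neither team hears the other. Hence a deviation leaves the other team's process unchanged and is independent of it. In all but $O(\log N)=o(T_N)$ periods, team $i$ pays its equilibrium cost up to $o(1)$, and no deviation pays less by more than $o(1)$. This proves (b) and the statement about equilibrium costs.

\emph{Step 2: (a) implies (c).} In a zero-sum game, the open-loop reply of team 1 holds every period to $\min_\mu\E c(\mu,\nu_t)+o(1)\le\vc+o(1)$. The existence of $\epsilon_N$-NE therefore implies
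\begin{equation}\label{eq:need}
V_{N,T_N}\le\vc+2\epsilon_N+o(1).
\end{equation}

For distinct $\mu^+,\mu^-\in\PP^1$, put
\[
\Xi^1(\mu)=\frac{\dd(\mu,\mu^-)-\dd(\mu,\mu^+)}{\dd(\mu,\mu^-)+\dd(\mu,\mu^+)}.
\]
This maps $\PP^1$ continuously onto $[-1,1]$ and equals $\pm1$ only at $\mu^\pm$. Define $\Xi^2$ on $\PP^2$ in the same way, and let $c=1-(\Xi^1(\mu)-\Xi^2(\nu))^2$. Then $\bar c\equiv1$ and $\max_\nu\int c\,d\Pi=1-\mathrm{Var}_\Pi(\Xi^1)$. So $\vp=1$, $\vc=0$, and the only minimizer is the uniform law on $\{\mu^+,\mu^-\}$.

If team 2 hears team 1, choose $\mu^\pm$ with different signal laws under $W^{21}$. Theorem \ref{th:leak} then contradicts \eqref{eq:need}. Hence team 2 does not hear team 1. Now Theorem \ref{th:value} and \eqref{eq:need} give $\kappa(1)\log N/T_N\to0$. By Lemma \ref{le:kappa}, team 1 hears itself and $T_N/\log N\to\infty$. Exchanging the teams proves (c).

\emph{Step 3: a fixed game without a pure NE.} By compactness, there is $\delta>0$ such that, at every $(\mu,\nu)$, the two teams' gains from best replies sum to at least $\delta$. If neither team hears the other, both are isolated and they are independent under any private profile. By Theorem \ref{th:cut}(i), there is $\kappa'>0$ such that both mean fields are within $o(1)$ of their flows, in expectation, for $t\le\kappa'\log N$.

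The gains from the two open-loop replies then sum to at least $\delta-o(1)$ in each of these periods, and to at least $-o(1)$ in every other period. So any $\epsilon_N$-NE satisfies
\[
2\epsilon_N\ge\delta\min\big\{1,\lfloor\kappa'\log N\rfloor/T_N\big\}-o(1),
\]
and $\epsilon_N\to0$ forces $T_N/\log N\to\infty$. \qed

\end{document}
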